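\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage{theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
{\theorembodyfont{\upshape}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}}
\def\im{{\rm Im}\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bm}{\mathcal{B}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\Em}{\mathcal{E}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\Vm}{\mathcal{V}}
\newcommand{\Wm}{\mathcal{W}}
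\newcommand{\Ym}{\mathcal{Y}}
\newcommand{\Zm}{\mathcal{Z}}

\title{\LARGE \bf A Constant-Factor Algorithm and an Effective Conductance Bound for the Minimal Gain Disturbance Decoupling Problem over Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the Frobenius norm of a static output feedback can be if it exactly decouples target nodes from disturbance nodes, when input and output nodes may be placed freely. Feedback based on invariant sets of nodes has squared norm at least the min-cut value for the squared weights. For networks with symmetric weights, we show that $\pi^2/2$ times the corresponding effective conductance suffices, and this can be arbitrarily smaller. On these networks the exact optimum is NP-hard to compute, and we approximate it within a factor $\pi/\sqrt2$ by rounding a least squares solution on an extended system. For directed networks we give an upper bound that is asymptotically exact on uniform layered networks with unequal forward and backward weights.
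\end{abstract}

\section{Introduction}
This paper is about the amount of feedback gain needed to solve the Disturbance Decoupling Problem via Output Feedback (DDPOF) over a network. By classical geometric control theory \cite{wonham,trentelman}, a law $u=-Gy$ hides the disturbances from the targets exactly when the closed loop has an invariant subspace that contains the former and is not seen by the latter.

In \cite{lebon}, this subspace is taken to be a set of nodes, and the feedback cancels the edges that leave it. In \cite{source}, the set that needs the fewest input and output nodes is found by a min-cut/max-flow computation. Such a feedback is as strong as the edges it cancels, no matter how far the targets are from the disturbances. This has a cost, since $\|G\|_F^2$ is the input variance caused by uncorrelated measurement errors of unit variance. We therefore ask whether cutting is also the weakest way to decouple.

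For undirected networks (symmetric weights), with input and output nodes placed freely, it can be far from it. Let $\gamma$ be the least value of $\|G\|_F$. We introduce a linear least squares problem, of value $\eta$, and prove in Theorem~\ref{thm:main} that
\[
\eta\le\gamma^2\le\frac{\pi^2}{2}\,\eta\le\frac{\pi^2}{2}\,\kappa ,
\]
where $\kappa$ is the effective conductance between disturbances and targets, each edge conducting the square of its weight. The proof is an algorithm, and the feedback it returns preserves stability. Computing $\gamma$ exactly is NP-hard. If complex gains are allowed, the comparison between $\gamma^2$ and $\eta$ extends to normal matrices, where $\pi^2/2$ is the best possible constant. In the real symmetric case we show only that the best constant lies in $[\pi^2/4,\pi^2/2]$.

For arbitrary digraphs we obtain an upper bound that contains all cuts as special cases. On a long uniform layered network with forward weights $a$ and backward weights $b$, a cut between layers costs $a^2$ per edge, whereas the optimum tends to $\max\{a^2-b^2,0\}$ per edge. For $a=b$ we also determine, up to a constant, the trade-off between the gain and the number of input and output nodes.

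Optimization over decoupling controllers is studied in \cite{sarsilmaz,ma}. In \cite{ma} the gain is one of the costs, the invariant subspace is computed beforehand, and the guarantee is convergence to a stationary point. Here the subspace is the unknown. For one disturbance and one target, our problem is a structured version of the search for the nearest singular pencil \cite{byers}; see \cite{noferini} for numerical methods. We are not aware of an earlier approximation guarantee for the minimal decoupling gain.

The closest ideas come from operator theory. Davidson \cite{davidson} asked whether a block tridiagonal Hermitian contraction with many blocks almost commutes, in spectral norm, with a projector separating the first block from the last. This is equivalent to Lin's theorem \cite{lin}; see \cite{herrera} for an account and \cite{ks} for the sharp order in that theorem. These are worst-case statements, whereas we estimate the optimum of each given network. Our $\eta$ is, up to normalization, the square of Voiculescu's condenser quasicentral modulus \cite{voiculescu} for the Frobenius norm. Rotating a subspace gradually into an auxiliary system is Berg's technique \cite{berg}. The key step here is that the auxiliary system can afterwards be removed at no cost (Lemma~\ref{lem:elim}).

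\section{Background material}
We use the setting of \cite{lebon,source}. Let $\Gm=(\Vm,\Em,A)$ be a digraph on $n$ nodes, where $A\in\R^{n\times n}$ and $A_{ji}\neq0$ is the weight of the edge $v_i\to v_j$. Weights may have any sign, and self-loops are allowed. The network is \emph{undirected} if $A=A^\top$. A set of nodes is identified with the span of the corresponding canonical vectors $e_i$. The tails and the heads of the edges leaving a set of nodes $\Wm$ form its in-boundary $\partial_-(\Wm,A)$ and its out-boundary $\partial_+(\Wm,A)$.

From now on, $\|\cdot\|$ is the Frobenius norm, $[X,Y]=XY-YX$, projectors are orthogonal, and $P^\perp=I-P$. We use the Hoffman--Wielandt inequality \cite{bhatia}: the eigenvalues of two normal matrices $M,M'$ can be paired so that $\sum_j|\lambda_j-\lambda_j'|^2\le\|M-M'\|^2$. For two lists of real numbers, pairing in sorted order minimizes the sum of squared differences.

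\subsection{Disturbance decoupling over networks}
Let $\Bm,\Cm,\Dm,\Tm\subseteq\Vm$ be the input, output, disturbance and target nodes. Their canonical vectors form the columns of $B,C^\top,D,T^\top$, and the system is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Dw,\qquad y=Cx,\qquad z=Tx .
\end{equation}
Throughout, $\Dm$ and $\Tm$ are nonempty and disjoint. The law $u=-Gy$ solves the DDPOF if $T(sI-A+BGC)^{-1}D\equiv0$.

\begin{definition}
A subspace $\Wm\subseteq\R^n$, not necessarily a set of nodes, is \emph{feasible} if $\im D\subseteq\Wm\subseteq\ker T$.
\end{definition}

\begin{proposition}[\textbf{\cite[Ch.~4]{trentelman}}]\label{prop:std}
The law $u=-Gy$ solves the DDPOF iff some feasible subspace is $(A-BGC)$-invariant.
\end{proposition}

\subsection{Effective conductance}
For an undirected network, the effective conductance between $\Dm$ and $\Tm$, with edge conductances $A_{ij}^2$, is
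\begin{equation}\label{eq:kappa}
\kappa=\min_\varphi\sum_{i<j}A_{ij}^2(\varphi_i-\varphi_j)^2,
\end{equation}
where $\varphi\in[0,1]^n$ equals $1$ on $\Dm$ and $0$ on $\Tm$. Restricting $\varphi$ to $\{0,1\}^n$ gives the min-cut value for the capacities $A_{ij}^2$. Between the ends of a path of $\ell$ unit edges, the min-cut value is $1$ and $\kappa=1/\ell$.

\section{Minimal Gain DDPOF}
\begin{problem}[\textbf{Minimal Gain DDPOF}]\label{prob}
Given $\Gm$, $\Dm$ and $\Tm$, find $\Bm$, $\Cm$ and $G$ that solve the DDPOF for \eqref{eq:sys} with $\|G\|$ minimal. The minimum is denoted by $\gamma$.
\end{problem}

\subsection{Reformulation in terms of subspaces}
For a subspace $\Wm$ with projector $P$, define
\[
J(A,\Wm)=\|P^\perp AP\|^2 .
\]
Since $[A,P]=P^\perp AP-PAP^\perp$ and $J(A,\Wm)=\|AP\|^2-\|PAP\|^2$, we have
\begin{align}
J(A,\Wm)+J(A^\top,\Wm)&=\|[A,P]\|^2,\label{eq:sum}\\
J(A,\Wm)-J(A^\top,\Wm)&=\tr\big(P[A^\top,A]\big).\label{eq:diff}
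\end{align}

\begin{proposition}\label{prop:reform}
$\gamma^2$ is the minimum of $J(A,\Wm)$ over the feasible subspaces. Given a feasible $\Wm$, let $\Bm$ and $\Cm$ index the nonzero rows and columns of $K=P^\perp AP$. Then $G=B^\top KC^\top$ solves the DDPOF and $\|G\|^2=J(A,\Wm)$.
\end{proposition}
\begin{proof}
If $G$ solves the DDPOF, Proposition~\ref{prop:std} gives a feasible $\Wm$ with
\begin{equation}\label{eq:inv}
P^\perp AP=P^\perp BGCP .
\end{equation}
Hence $J(A,\Wm)\le\|BGC\|^2=\|G\|^2$. Conversely, the stated choice has $BGC=K$, so \eqref{eq:inv} holds and $\|G\|=\|K\|$. The minimum is attained because the projectors of feasible subspaces form a nonempty compact set.
\end{proof}

If $\Wm$ is a set of nodes, we recover $\Bm=\partial_+(\Wm,A)$, $\Cm=\partial_-(\Wm,A)$ and the friend $G=B^\top AC^\top$ of \cite{lebon,source}. Then $J(A,\Wm)$ is the sum of the squared weights of the edges leaving $\Wm$, so the best set of nodes is a minimum cut.

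\subsection{Hardness of the exact problem}
\begin{proposition}\label{prop:hard}
Computing $\gamma$ is NP-hard, even for undirected networks with rational weights.
\end{proposition}
\begin{proof}
Take a simple graph on $\{1,\dots,k\}$ with $m\ge1$ edges and adjacency matrix $\chi$. Let $\nu$ be the least number of edges left uncut by a bipartition. Computing $\nu$ is the NP-hard max-cut problem \cite{garey}. Put $\varepsilon=1/(64km^2)$, $L_{ij}=|i-j|\chi_{ij}$, $M_\pm=I\pm\varepsilon L/4$, $\Lambda=\diag(1,\dots,k)$, and
\[
A=\begin{bmatrix}0&M_-&0\\M_-&\Lambda&M_+\\0&M_+&0\end{bmatrix}.
\]
Let $\Dm$ be the first $k$ nodes and $\Tm$ the last $k$. The feasible subspaces have projectors $I\oplus Q\oplus0$, where $Q$ is any projector. Since $M_+^2-M_-^2=\varepsilon L$, their cost is
\[
\|Q^\perp M_-\|^2+\|Q^\perp\Lambda Q\|^2+\|M_+Q\|^2=\tr M_-^2-\varepsilon^2m+g(Q),
\]
where $g(Q)=\sum_{i<j}(|i-j|Q_{ij}+\varepsilon\chi_{ij})^2$. We show that $|\varepsilon^{-2}\min g-\nu|\le1/4$. It then follows that $\nu$ is determined by $\gamma^2$ known to accuracy $\varepsilon^2/8$.

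Fix an optimal bipartition. Let $Y$ have rows indexed by one side, columns by the other, and entries $-\varepsilon\chi_{ij}/|i-j|$. The projector onto $\im\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$ is $Q=\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right](I+Y^\top Y)^{-1}\left[\begin{smallmatrix}I&Y^\top\end{smallmatrix}\right]$. Each of its four blocks differs from the corresponding block of $\left[\begin{smallmatrix}I&Y^\top\\Y&0\end{smallmatrix}\right]$ by at most $\|Y\|^2\le\varepsilon^2m$ in norm. Thus $\sqrt{g(Q)}\le\varepsilon\sqrt\nu+2k\varepsilon^2m$, and $g(Q)\le\varepsilon^2(\nu+1/4)$.

Conversely, a minimizer $Q$ has $g(Q)\le g(0)=\varepsilon^2m$, so $\delta:=\sum_{i<j}Q_{ij}^2\le4\varepsilon^2m$. From $Q^2=Q$ we get
\[
Q_{ii}(1-Q_{ii})\le\delta,\qquad|Q_{ij}(1-Q_{ii}-Q_{jj})|\le\delta\quad(i\ne j).
\]
Each $Q_{ii}$ is therefore within $2\delta\le1/4$ of $0$ or of $1$, which defines a bipartition. If $i\neq j$ lie on the same side, then $|Q_{ij}|\le2\delta$. This applies to at least $\nu$ edges, so $g(Q)\ge\nu(\varepsilon-8k\varepsilon^2m)^2\ge\varepsilon^2(\nu-1/4)$.
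\end{proof}

\section{Approximating the minimal gain DDPOF}
\subsection{Potentials and the extended system}
By \eqref{eq:sum}, $J(A,\Wm)=\frac12\|[A,P]\|^2$ for an undirected network. We relax Problem~\ref{prob} by dropping the constraint $P^2=P$.

\begin{definition}
A \emph{potential} is a symmetric matrix $X$ with $XD=D$ and $TX=0$. Its \emph{energy} is $E(X)=\frac12\|[A,X]\|^2$, and $\eta$ is the least energy of a potential.
\end{definition}

Finding $\eta$ is a linear least squares problem. Algorithm~\ref{alg:one} solves it and passes the solution to Algorithm~\ref{alg:two}, which turns any potential into a feasible subspace. To do so, it appends $n$ auxiliary states with a symmetric state matrix $N$, and then removes them one mode at a time. These states are used only in the computation, and the resulting controller is static.

\begin{algorithm}[hbt!]
\caption{Low gain DDPOF, undirected network}\label{alg:one}
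\begin{algorithmic}
\State \textbf{Data:} $A=A^\top$, $\Dm$, $\Tm$
\State \textbf{Result:} $\Bm$, $\Cm$, $G$
\State $X\gets$ a potential of least energy;
\State $\Wm\gets$ \textbf{Algorithm~\ref{alg:two}} with $N=A$;
\State $[\Bm;\Cm;G]\gets$ the feedback of Proposition~\ref{prop:reform}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[hbt!]
\caption{Round a potential to a feasible subspace}\label{alg:two}
\begin{algorithmic}
\State \textbf{Data:} $A$, a potential $X$, a symmetric $N\in\R^{n\times n}$
\State \textbf{Result:} $\Wm$
\State $U\gets\sin(\pi X/2)$; $V\gets\cos(\pi X/2)$;
\State $\overline A\gets A\oplus N$; $\Zm\gets\im\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]\subseteq\R^{2n}$;
\State $f_1,\dots,f_n\gets$ orthonormal eigenvectors of $\overline A$ in $0\oplus\R^n$;
\For{$k=1:n$}
\State $\Zm^-\gets\Zm\cap f_k^\perp$; $\Zm^+\gets(I-f_kf_k^\top)\Zm$;
\State $\Zm\gets$ one of $\Zm^-,\Zm^+$ with least $J(\overline A,\cdot)$;
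\EndFor
\State $\Wm\gets$ the subspace such that $\Zm=\Wm\oplus0$.
\end{algorithmic}
\end{algorithm}

The least squares problem has $O(n^2)$ unknowns and equations, and each pass of the loop takes $O(n^3)$ operations. In exact arithmetic, Algorithm~\ref{alg:one} thus needs $O(n^6)$ operations, besides the spectral decompositions of $X$ and $N$ and $n$ scalar sines and cosines.

The next lemma shows that the loop never increases the cost. The subspaces $\Zm^\pm$ are those that arise when a determinantal measure is conditioned on one point \cite{lyons}, and keeping the better one is the method of conditional expectations.

\begin{lemma}\label{lem:elim}
Let $M$ be a square matrix and $f$ a unit vector with $Mf=\mu f$ and $Mf^\perp\subseteq f^\perp$. For a subspace $\Zm$, let $\Zm^-=\Zm\cap f^\perp$ and $\Zm^+=(I-ff^\top)\Zm$. Then
\[
\min\{J(M,\Zm^-),\,J(M,\Zm^+)\}\le J(M,\Zm).
\]
\end{lemma}
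\begin{proof}
If $\Zm\subseteq f^\perp$ or $f\in\Zm$, the three costs coincide. Otherwise there are a unit vector $q$, orthogonal to $f$ and to $\Zm^-$, and numbers $c,s>0$ with $c^2+s^2=1$, such that
\[
\Zm=\Zm^-\oplus\spn\{cq+sf\},\qquad\Zm^+=\Zm^-\oplus\spn\{q\}.
\]
Let $\Ym$ be the orthogonal complement of $\Zm^+$ in $f^\perp$. Then $\Zm^\perp=\Ym\oplus\spn\{sq-cf\}$. Denote by $P_-$ and $P_\Ym$ the projectors onto $\Zm^-$ and $\Ym$, and put
\[
\alpha=\|P_\Ym MP_-\|^2,\;\;\beta_-=\|q^\top MP_-\|^2,\;\;\beta_+=\|P_\Ym Mq\|^2 .
\]
As $f^\perp$ is $M$-invariant, $J(M,\Zm^\pm)=\alpha+\beta_\pm$. Adding up the four blocks of $M$ from $\Zm$ to $\Zm^\perp$ gives
\begin{align*}
J(M,\Zm)&=\alpha+s^2\beta_-+c^2\beta_++c^2s^2|q^\top Mq-\mu|^2\\
&\ge s^2J(M,\Zm^-)+c^2J(M,\Zm^+),
\end{align*}
and the claim follows.
\end{proof}

\begin{proposition}\label{prop:round}
For any $A\in\R^{n\times n}$, any potential $X$ and any symmetric $N$, Algorithm~\ref{alg:two} returns a feasible subspace with
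\begin{equation}\label{eq:round}
J(A,\Wm)\le\|VAU-UNV\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
The symmetric matrices $U,V$ commute and satisfy $U^2+V^2=I$. Hence the columns of $\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}V\\-U\end{smallmatrix}\right]$ are orthonormal bases of the initial $\Zm$ and of $\Zm^\perp$. The initial value of $J(\overline A,\Zm)$ is thus the right-hand side of \eqref{eq:round}.

Since $X$ is a potential, $UD=D$, $VD=0$ and $TU=0$. Therefore
\[
\im D\oplus0\subseteq\Zm\subseteq\ker T\oplus\R^n .
\]
Both inclusions pass to $\Zm^\pm$, because $f_k\in0\oplus\R^n$. After step $k$, the subspace $\Zm$ is orthogonal to $f_1,\dots,f_k$. At the end we thus have $\Zm=\Wm\oplus0$ with $\Wm$ feasible, and $J(\overline A,\Zm)=J(A,\Wm)$. Lemma~\ref{lem:elim} applies at every step, since $N$ is symmetric, and gives \eqref{eq:round}.
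\end{proof}

\subsection{Near-optimality on undirected networks}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A=A^\top$. The feedback computed by Algorithms~\ref{alg:one}--\ref{alg:two} solves the DDPOF, and:
\begin{enumerate}[label=(\alph*)]
\item $\eta\le\gamma^2\le\|G\|^2\le\frac{\pi^2}{2}\eta$, so that $\|G\|\le\frac{\pi}{\sqrt2}\gamma$;\label{it:a}
\item $\|G\|^2\le\frac{\pi^2}{2}\kappa$;\label{it:b}
\item the eigenvalues of $A-BGC$ are real and lie in $[\lambda_{\min}(A),\lambda_{\max}(A)]$, so the closed loop is Hurwitz if $A$ is.\label{it:c}
\end{enumerate}
\end{theorem}
\begin{proof}
Decoupling follows from Propositions~\ref{prop:reform} and~\ref{prop:round}. The projector $P$ of any feasible $\Wm$ is a potential with $E(P)=J(A,\Wm)$, so $\eta\le\gamma^2$.

Let $\xi_i$ be the eigenvalues of $X$, and let $\widetilde A$ be the matrix of $A$ in an orthonormal eigenbasis of $X$. In this basis, the $(j,i)$ entry of $VAU-UAV$ is $\widetilde A_{ji}\sin\frac\pi2(\xi_i-\xi_j)$, while that of $[A,X]$ is $\widetilde A_{ji}(\xi_i-\xi_j)$. By \eqref{eq:round} with $N=A$,
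\[
\|G\|^2\le\frac{\pi^2}{4}\|[A,X]\|^2=\frac{\pi^2}{2}E(X),
\]
which proves \ref{it:a}. For $\varphi$ as in \eqref{eq:kappa}, $\diag(\varphi)$ is a potential whose energy is the sum in \eqref{eq:kappa}. Hence $\eta\le\kappa$, which proves \ref{it:b}.

Finally, $A-BGC=A-P^\perp AP$ is block triangular with respect to $\Wm\oplus\Wm^\perp$. Its diagonal blocks are compressions of the symmetric matrix $A$, which proves \ref{it:c}.
\end{proof}

A suitable nondiagonal potential shows that distance alone makes the gain small, whatever the size of the network.

\begin{corollary}\label{cor:dist}
Let $A=A^\top$ have its spectrum in an interval of length $2\rho$. If every $\Dm$-to-$\Tm$ path has length at least $\ell\ge1$, then
\[
\gamma^2\le\frac{\pi^2\rho^2}{2\ell}\min\{|\Dm|,|\Tm|\}.
\]
\end{corollary}
\begin{proof}
For $0\le k<\ell$, the Krylov space $\mathcal K_k=\im[D,AD,\dots,A^kD]$ lies in $\ker T$. Let $P_k$ project onto $\mathcal K_k\cap\mathcal K_{k-1}^\perp$, with $\mathcal K_{-1}=\{0\}$, so that $\rank P_k\le|\Dm|$. Let $P_\ell$ project onto $\mathcal K_{\ell-1}^\perp$. By symmetry, $A$ is block tridiagonal with respect to $P_0,\dots,P_\ell$. Subtracting a multiple of $I$ from $A$ leaves its off-diagonal blocks unchanged, so $\|P_{k+1}AP_k\|^2\le\rho^2|\Dm|$. The potential $X=\sum_k(1-k/\ell)P_k$ then has
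\[
E(X)=\ell^{-2}\sum_{k<\ell}\|P_{k+1}AP_k\|^2\le\rho^2|\Dm|/\ell .
\]
The map $X\mapsto I-X$ exchanges the roles of $\Dm$ and $\Tm$, and Theorem~\ref{thm:main} concludes the proof.
\end{proof}

This corollary can be read as a finite, quantitative relative of the Weyl--von Neumann theorem \cite[Ch.~X]{kato}.

\begin{remark}\label{rem:buffer}
The input and output nodes can be confined to a buffer zone. Replace $\Dm,\Tm$ by disjoint supersets $\Dm',\Tm'$, and let $\Mm=\Vm\setminus(\Dm'\cup\Tm')$. Column $i$ of $P^\perp AP$ vanishes if $v_i\in\Tm'$, or if $v_i$ and all its out-neighbors are in $\Dm'$. The dual statement holds for the rows. Hence
\[
\Cm\subseteq\Mm\cup\partial_-(\Dm',A),\qquad\Bm\subseteq\Mm\cup\partial_+(\Vm\setminus\Tm',A).
\]
The solutions of \cite{source} correspond to $\Mm=\emptyset$. When $\Mm\neq\emptyset$, the gain is in general dense and depends on the weights throughout the buffer zone.
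\end{remark}

\subsection{Sharpness of the constant}
The definitions of $\gamma$ and $\eta$ carry over to complex gains and subspaces, with Hermitian potentials.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=(\alph*)]
\item Over $\mathbb C$, every normal matrix $A$ satisfies $\eta\le\gamma^2\le\frac{\pi^2}{2}\eta$, and $\pi^2/2$ is the least constant for which this holds.
\item For the undirected path with $\ell\ge3$ unit edges and no self-loops, whose ends are $\Dm$ and $\Tm$, one has $\gamma^2\ge\ell\sin^2\frac{\pi}{2\ell}$. Hence no constant below $\pi^2/4$ can replace $\pi^2/2$ in Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Replace transposes by adjoints. For normal $A$, \eqref{eq:sum} and \eqref{eq:diff} give $J(A,\Wm)=E(P)$. Moreover, $N=A$ has an orthonormal eigenbasis, which is all that Proposition~\ref{prop:round} requires of $N$. The proof of Theorem~\ref{thm:main}\ref{it:a} is then unchanged.

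For sharpness, take the directed cycle $Ae_k=e_{k+1}$ on $n=\ell^2$ nodes, indexed modulo $n$ from $0$, with $\Dm=\{v_0\}$ and $\Tm=\{v_\ell\}$. Let $\ell\to\infty$. The diagonal potential that is linear along both arcs gives
\[
\eta\le\frac12\Big(\frac1\ell+\frac1{n-\ell}\Big)=\frac1{2(\ell-1)} .
\]
In particular, $\gamma\to0$. Let $P$ be an optimal projector, $P'=A^*PA$ and $R=I_\ell\oplus(-I_{n-\ell})$. The unitary matrices $\Omega=R(2P-I)$ and $\Omega'=R(2P'-I)$ satisfy
\[
\|\Omega-\Omega'\|^2=4\|[A,P]\|^2=8\gamma^2 .
\]
The leading $\ell\times\ell$ blocks of $P$ and $P'$ are $1\oplus Y$ and $Y\oplus0$, with the same $Y$. By Jordan's decomposition of two projectors into blocks of size at most two \cite[Ch.~VII]{bhatia}, the nonreal eigenvalues of both $\Omega$ and $\Omega'$ are the numbers $e^{\pm2\mathrm i\theta}$, where $\cos^2\theta$ runs over the eigenvalues of $Y$ in $(0,1)$. There are at most $2\ell-2$ of them. Since $\tr\Omega-\tr\Omega'=4$, the spectrum of $\Omega'$ is obtained from that of $\Omega$ by replacing two eigenvalues $1$ with $-1$.

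For each matrix, sort the numbers $|\arg\lambda|\in[0,\pi]$. The two lists differ in at most $2\ell$ positions, and their sums differ by $2\pi$. By Cauchy--Schwarz, their squared differences add up to at least $2\pi^2/\ell$, and the same is then true for every pairing. The Hoffman--Wielandt pairing has squared chords adding up to at most $8\gamma^2\to0$. Each of its arcs is therefore at most $1+o(1)$ times its chord, and each arc bounds the corresponding difference of $|\arg\lambda|$. Thus $8\gamma^2\ge(1-o(1))2\pi^2/\ell$, and $\gamma^2\ge(\pi^2/2-o(1))\eta$.

(b) We compare periodic and antiperiodic boundary conditions, an idea from \cite{thouless}. Let $A_0$ be the adjacency matrix of the $\ell-1$ inner nodes, let $p,q$ be the first and last canonical vectors of $\R^{\ell-1}$, and put
\[
A_\pm=\begin{bmatrix}0&(p\pm q)^\top\\p\pm q&A_0\end{bmatrix}.
\]
A feasible subspace has projector $1\oplus Q\oplus0$ and cost $J=\|Q^\perp p\|^2+\|Q^\perp A_0Q\|^2+\|Qq\|^2$. For the orthogonal matrix $R=1\oplus(2Q-I)$, direct computation gives $\|A_+-RA_-R\|^2=8J$.

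The eigenvalues of $A_+$ and $A_-$ are $2\cos(k\pi/\ell)$, $0\le k<2\ell$, with $k$ even and odd respectively. Their $j$-th largest eigenvalues are thus $2\cos\frac{(j-1)\pi}{\ell}$ and $2\cos\frac{j\pi}{\ell}$, in some order. By Hoffman--Wielandt,
\[
8J\ge\sum_{j=1}^\ell\Big(2\cos\tfrac{(j-1)\pi}{\ell}-2\cos\tfrac{j\pi}{\ell}\Big)^2=8\ell\sin^2\tfrac{\pi}{2\ell}.
\]
The last claim follows from $\eta\le\kappa=1/\ell$.
\end{proof}

\subsection{Directed networks}
For a general digraph we cannot take $N=A$, but we can optimize $N$ entry by entry.

\begin{theorem}\label{thm:dir}
Let $A\in\R^{n\times n}$ be arbitrary. Let $\varphi\in[0,1]^n$ equal $1$ on $\Dm$ and $0$ on $\Tm$, and put $\omega_{ij}=\varphi_i(1-\varphi_j)$. Then, with the convention $0/0=0$,
\begin{equation}\label{eq:dir}
\gamma^2\le\sum_{i<j}\frac{(A_{ji}\,\omega_{ij}-A_{ij}\,\omega_{ji})^2}{\omega_{ij}+\omega_{ji}} .
\end{equation}
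\end{theorem}
\begin{proof}
Take $X=\diag(\frac2\pi\arcsin\sqrt{\varphi_i})$, so that $U=\diag(\sqrt{\varphi_i})$ and $V=\diag(\sqrt{1-\varphi_i})$. With $N_{ii}=A_{ii}$, the diagonal of $VAU-UNV$ vanishes. A pair $i<j$ contributes
\[
(\sqrt{\omega_{ij}}A_{ji}-\sqrt{\omega_{ji}}N_{ij})^2+(\sqrt{\omega_{ji}}A_{ij}-\sqrt{\omega_{ij}}N_{ij})^2
\]
to \eqref{eq:round}. For $N_{ij}=N_{ji}=\sqrt{\omega_{ij}\omega_{ji}}\,(A_{ij}+A_{ji})/(\omega_{ij}+\omega_{ji})$, this is the corresponding term of \eqref{eq:dir}.
\end{proof}

For $\varphi\in\{0,1\}^n$, the bound \eqref{eq:dir} is the value of a directed cut, in which edges pointing back toward the disturbances play no role. For fractional $\varphi$, they can offset the forward edges.

\subsection{Uniform layered networks}
Consider layers $0,\dots,\ell$ of $h$ nodes each, with $\ell\ge2$. Let $S$ send each node to its copy in the next layer and annihilate the last layer. Let
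\begin{equation}\label{eq:layer}
A=I_{\ell+1}\otimes H+aS+bS^\top,
\end{equation}
where $H=H^\top\in\R^{h\times h}$ is arbitrary, $a>0$ and $b\ge0$. Take layer $0$ as $\Dm$ and layer $\ell$ as $\Tm$. There are $h$ disjoint forward paths from $\Dm$ to $\Tm$, so the best set of nodes has $\|G\|^2=a^2h$, for every $b$ and $\ell$.

\begin{theorem}\label{thm:layer}
For the network \eqref{eq:layer}:
\begin{enumerate}[label=(\alph*)]
\item If $b=0$, then $\gamma^2=a^2h$, so cutting is optimal.
\item If $0<b\ne a$ and $r=\min\{a/b,b/a\}$, then
\[
0\le\gamma^2/h-\max\{a^2-b^2,0\}\le2a^2r^{\ell/2-1}.
\]
\item If $b=a$, then $\eta=\kappa=a^2h/\ell$, and every solution of the DDPOF satisfies
\begin{equation}\label{eq:trade}
\min\{|\Bm|,|\Cm|\}\,\|G\|^2\ge a^2h^2/4 .
\end{equation}
For $j\in\{1,\dots,\ell\}$, the least $\|G\|^2$ subject to $|\Bm|,|\Cm|\le jh$ lies between $a^2h/(4j)$ and $\pi^2a^2h/(2j)$.
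\end{enumerate}
\end{theorem}
\begin{proof}
The matrix $I\otimes H$ commutes with $S$ and $S^\top$, and $[S^\top,S]=DD^\top-T^\top T$. Hence $[A^\top,A]=(a^2-b^2)[S^\top,S]$, and $\tr(X[S^\top,S])=h$ for every potential $X$. By \eqref{eq:diff}, $\gamma^2\ge(a^2-b^2)h$; this is the trace argument behind the Berger--Shaw inequality, as in \cite{voiculescu80}. It proves (a) and the lower bound in (b).

For the upper bound in (b), let $\varphi$ take the value $t_k$ on layer $k$, where $t_0=1$, $t_\ell=0$ and $t_k/(1-t_k)=r^{k-\ell/2}$ otherwise. Pairs within a layer contribute nothing to \eqref{eq:dir}. On each forward path, the first and last pairs contribute $a^2(1-t_1)$ and $a^2t_{\ell-1}$, each at most $a^2r^{\ell/2-1}$. Any other pair, with $v_i$ in layer $k$ and $v_j$ in layer $k+1$, has $\omega_{ji}=r\omega_{ij}$ and $t_k-t_{k+1}=(1-r)\omega_{ij}$. It contributes
\[
\frac{(a-br)^2}{1-r^2}(t_k-t_{k+1})=\max\{a^2-b^2,0\}\,(t_k-t_{k+1}).
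\]
Summing over $k$ and over the $h$ paths proves (b).

Now let $b=a$. Then $[A,S]=a[S^\top,S]$, and $[X,A]$ is skew-symmetric for every potential $X$. Therefore
\begin{equation}\label{eq:flux}
ah=\tr(X[A,S])=\tfrac12\tr\big([X,A](S-S^\top)\big).
\end{equation}
As $\|S-S^\top\|^2=2\ell h$, Cauchy--Schwarz gives $E(X)\ge a^2h/\ell$. The diagonal potential with value $1-k/\ell$ on layer $k$ attains this bound, so $\eta=\kappa=a^2h/\ell$.

Given a solution of the DDPOF, take $P$ as in \eqref{eq:inv} and $K=P^\perp AP$. Then $[P,A]=K^\top-K$. Since $S-S^\top$ has spectral norm at most $2$, \eqref{eq:flux} yields
\[
ah=\tr\big(K^\top(S-S^\top)\big)\le2\sqrt{\rank K}\,\|K\| .
\]
By \eqref{eq:inv}, $\rank K\le\min\{|\Bm|,|\Cm|\}$ and $\|K\|\le\|G\|$. This proves \eqref{eq:trade} and the lower bound $a^2h/(4j)$. For the upper bound, apply Theorem~\ref{thm:main}\ref{it:b} and Remark~\ref{rem:buffer} with $\Dm'=\Dm$ and with layers $j,\dots,\ell$ as $\Tm'$.
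\end{proof}

\section{Numerical Example}
\begin{example}
Consider the undirected path $v_1,v_2,v_3,v_4$ with unit edges, self-loops of weight $-2$, $\Dm=\{v_1\}$ and $\Tm=\{v_4\}$. The best set of nodes gives $\|G\|^2=1$. The feasible subspace $\Wm=\spn\{e_1,\sqrt3\,e_2+e_3\}$ gives instead $\Bm=\{v_2,v_3,v_4\}$, $\Cm=\{v_1,v_2,v_3\}$ and
\[
G=\frac18\begin{bmatrix}2&-\sqrt3&-1\\-2\sqrt3&3&\sqrt3\\0&2\sqrt3&2\end{bmatrix},\qquad\|G\|^2=\frac34 .
\]
Every edge of the path survives in the closed loop, and yet $v_4$ is exactly decoupled. Equal self-loops do not affect $J$, so Theorem~\ref{thm:sharp}(b) with $\ell=3$ shows that this gain is optimal.

If the path is lengthened to $1000$ edges, the best set of nodes still gives $\|G\|^2=1$. Theorem~\ref{thm:main} guarantees that Algorithm~\ref{alg:one} returns $\|G\|^2<0.005$, and by Theorem~\ref{thm:sharp}(b) no static feedback achieves $\|G\|^2<0.0024$.
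\end{example}

\section{Conclusions}
On an undirected network with freely placed input and output nodes, the squared Frobenius gain needed for exact decoupling is at most $\pi^2/2$ times the effective conductance. The minimal gain is NP-hard to compute, but it can be approximated within $\pi/\sqrt2$ while preserving stability. On undirected uniform layered networks, the min-cut solution is one end of a trade-off in which the squared gain is, up to constants, inversely proportional to the number of input and output nodes. We have not determined the best constant for real symmetric matrices, and we give no approximation guarantee for general digraphs.

\end{document}
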